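\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\textbf{Memory capacity across input scales: It determines the network}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total memory capacity (MC) of a nonlinear recurrent network changes with the scale $\sigma$ of its input. This has been taken to show that MC is uninformative and should be replaced by a scale-free notion. For tanh echo state networks we prove two results in the opposite direction. First, every continuous scale-free index of readout performance takes the same value on all nondegenerate networks of a given size. Second, the dependence of MC on the scale is a complete invariant: the function $\sigma\mapsto\MC(\sigma)$, on any interval, determines all the weights of a generic network with $N\ge4$ neurons, up to finitely many unavoidable symmetries. This holds for Rademacher inputs, for every other symmetric input law with finite support, and for generic bounded symmetric laws. The values of MC at $N^2+N+1$ generic scales suffice, and fewer than $N^2+N$ do not.
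\end{abstract}

\noindent\textbf{Keywords:} memory capacity, echo state networks, reservoir computing, input scaling, identifiability.

\section{The problem}

\paragraph{Main goal.}
Ballarin, Grigoryeva, and Ortega \cite{BGO25} ask whether the memory capacity of a nonlinear recurrent network is informative. They show that, for piecewise sigmoid activations and Rademacher inputs, rescaling the input moves the MC of a fixed network from $N$ to $1$. They conclude that MC discriminates poorly between architectures, and they call for notions of memory that are free of this ambiguity. We address the two questions that this raises. Does a scale-free substitute exist? And how much does the variation of MC with the scale reveal about the network?

\paragraph{Context and motivation.}
We consider the echo state networks simulated in \cite{BGO25}, namely
\begin{equation}\label{eq:esn}
x_t=\tanh(Ax_{t-1}+Cz_t),\qquad z_t=\sigma\zeta_t,\qquad t\le0.
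\end{equation}
Here $x_t\in\R^N$, the connectivity matrix satisfies $\|A\|_2<1$, the input mask is $C\in\R^N$, and $\sigma>0$. The $\zeta_t$ are i.i.d.\ with a symmetric law $\nu$ of unit variance, so the states are centered. The \emph{readout space} $V=\{W^\top x_0: W\in\R^N\}$ is a subspace of $L^2$. The capacity of the network for a centered target $y$ is $\|\Pr_Vy\|^2/\|y\|^2$, where $\Pr_V$ is the orthogonal projection \cite{Dambre}. The total memory capacity \cite{Jaeger} of $\theta=(A,C)$ is
\begin{equation}\label{eq:mc}
\MC_\theta(\sigma):=\sum_{\tau=0}^\infty\|\mathrm{Pr}_V\,\zeta_{-\tau}\|^2\le N .
\end{equation}
We call $\sigma\mapsto\MC_\theta(\sigma)$ the \emph{capacity curve}.

For a linear network this curve is constant and equals the rank of the Kalman controllability matrix \cite{GGO20,BGO24}. For nonlinear networks, the dependence on the amplitude was raised as an objection in \cite{Carroll} and established in \cite{BGO25}. Recent comparisons of architectures accordingly avoid treating MC as intrinsic \cite{JK}. Haruna and Nakajima \cite{HN} reply that the scale can serve as a control parameter. We know of no earlier result that recovers the weights of a nonlinear network from its capacities.

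The closest theorems concern identification from the full input--output map, for recurrent networks \cite{AS} and for feedforward ones \cite{Fefferman,VB1,VB2}, or from exact samples of that map \cite{GT}. Our data contain no input--output pair. Each datum is one number, averaged over inputs, optimized over readouts, and summed over lags.

\paragraph{Contribution.}
We prove three statements.
\begin{itemize}
\item A continuous function of the readout space that is invariant under input rescaling cannot tell any two nondegenerate networks of the same size apart (Theorem~\ref{thm:nogo}). This holds whenever $\nu(\{0\})=0$, which includes Gaussian, uniform, and Rademacher inputs.
\item Outside an algebraic hypersurface of weights, the capacity curve determines $(A,C)$ up to signed permutations of the neurons and the sign of $A$ (Theorem~\ref{thm:main}). This is the main result. It requires $N\ge4$ and Assumption~\ref{ass:law} on $\nu$.
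\item The capacities at $N^2+N$ generic scales are local coordinates on the space of networks, and one more scale identifies the network globally (Theorem~\ref{thm:finite}).
\end{itemize}
The proof of the main result links the two regimes studied in \cite{BGO25}. Near saturation, each neuron approaches its limit at its own exponential rate. This turns an equality of capacities along one ray of masks into an equality for all masks, a step close in spirit to the input splitting of \cite{VB1}. Near the linear regime, the memory lost to the nonlinearity is, at leading order, a rational function of the mask. Its poles give the eigenvectors of $A$, and its coefficients give the eigenvalues and the neuron axes.

\paragraph{Notation.}
The set of networks is $\Theta_N=\{(A,C):\|A\|_2<1\}$, an open convex subset of $\R^d$ with $d=N^2+N$. We put $\Delta_A(u)=\det[u,Au,\dots,A^{N-1}u]$ and call $(A,u)$ \emph{controllable} if $\Delta_A(u)\neq0$. The componentwise cube of $u$ is $u^{\circ3}$. The spaces $L^2$ and $L^\infty$ consist of functions of $(\zeta_t)_{t\le0}$, with the Euclidean norm on vector values, and $y_t$ is the time shift of $y=y_0$. The orthogonal projection onto the closed linear span of the $\zeta_t$ is $\Pi$. It commutes with shifts and with conditioning on the past. Both $\Pi$ and $\E$ are extended complex-linearly, and no complex conjugates are taken. The moments and cumulants of $\nu$ are $\mu_n$ and $\kappa_n$.

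\section{The results}

We absorb the scale into the mask and write $u=\sigma C$. The state $x=x(A,u)$ is the fixed point of $y\mapsto\tanh(Ay_{-1}+u\zeta_0)$. This map contracts by the factor $\|A\|_2$ in both $L^2$ and $L^\infty$. Hence, for every $y\in L^2$,
\begin{equation}\label{eq:contr}
\|x(A,u)-y\|_{L^2}\le(1-\|A\|_2)^{-1}\,\|\tanh(Ay_{-1}+u\zeta_0)-y\|_{L^2}.
\end{equation}
In particular, $x$ is continuous in $(A,u)$. We write $V(A,u)$ for the readout space and $M(A,u)$ for the total capacity, so that $\MC_\theta(\sigma)=M(A,\sigma C)$. Define
\[
\Gamma=\E[xx^\top],\qquad B=\E[\Pi x\,(\Pi x)^\top],\qquad D=\det\Gamma,\qquad P=\tr(\operatorname{adj}(\Gamma)B).
\]
If $D>0$, then $M=\tr(\Gamma^{-1}B)=P/D$. Since $0\preceq B\preceq\Gamma$ implies $0\le P\le ND$, the identity $P=MD$ holds everywhere. When $\nu$ has bounded support, the analytic implicit function theorem in $L^\infty$ shows that $x$, $P$, and $D$ are real-analytic on $\Theta_N$.

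\begin{definition}[\bf Equivalent networks]
Two networks $(A,C)$ and $(A',C')$ are \emph{equivalent} if $A'=\pm SAS^{-1}$ and $C'=SC$ for a signed permutation matrix $S$.
\end{definition}

Equivalent networks have the same capacity curve. Indeed, $S$ replaces $x_t$ by $Sx_t$. Changing the sign of $A$ has the same effect on $x_0$ as the substitution $\zeta_t\mapsto(-1)^t\zeta_t$, which preserves the law of the input.

\paragraph{There is no scale-free substitute.}
Knowing $V$ is the same as knowing the capacity for every target. A measure of the performance of linear readouts is therefore a function of $V$.

\begin{definition}[\bf Scale-free index]
An \emph{index} is a continuous map $\Phi$ from the $N$-dimensional subspaces of $L^2$, with the distance $\|\Pr_V-\Pr_{V'}\|$, to a metric space. It is \emph{scale-free} if $\Phi(V(A,\sigma C))=\Phi(V(A,C))$ whenever $(A,C)\in\Theta_N$, $\sigma>0$, and both spaces have dimension $N$.
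\end{definition}

Indices include MC, the capacities at individual lags, the nonlinear capacities of \cite{Dambre}, the mean capacity over any ensemble of tasks, and all continuous combinations of these.

\begin{theorem}\label{thm:nogo}
If $\nu(\{0\})=0$, then every scale-free index takes a single value on all the $N$-dimensional spaces $V(A,u)$, $(A,u)\in\Theta_N$.
\end{theorem}

\begin{proof}
Let $V_0(A)$ consist of the sums $\sum_{j\ge0}h_j\zeta_{-j}$ whose coefficients satisfy the linear recurrence given by the characteristic polynomial of $A$. This space has dimension $N$ and depends continuously on $A$. Put $f(A)=\Phi(V_0(A))$, and consider the linear state
\begin{equation}\label{eq:lin}
\ell_t=\sum_{j\ge0}A^ju\,\zeta_{t-j}.
\end{equation}
If $(A,u)$ is controllable, the coordinates of $\ell_0$ are linearly independent. By the Cayley--Hamilton theorem they span $V_0(A)$; this is the neutrality of the mask found in \cite{BGO24}. Inequality \eqref{eq:contr} with $y=\sigma\ell_0$ and dominated convergence give $x(A,\sigma u)/\sigma\to\ell_0$ in $L^2$ as $\sigma\to0$. Hence $V(A,\sigma u)\to V_0(A)$, and
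\begin{equation}\label{eq:f}
\Phi(V(A,u))=f(A)\qquad\text{whenever }D(A,u)>0 .
\end{equation}
This holds first for controllable pairs, and then for all pairs by density and continuity.

Now take $u=(0,\dots,0,s)^\top$ and let $s\to\infty$. Denote by $A^\circ$ the first $N-1$ rows of $A$. By \eqref{eq:contr}, the state converges in $L^2$ to the solution of
\[
(y_{t,1},\dots,y_{t,N-1})^\top=\tanh(A^\circ y_{t-1}),\qquad y_{t,N}=\sign\zeta_t .
\]
This system does not involve the last row of $A$. The determinant of $\E[y_0y_0^\top]$ is real-analytic on $\{\|A^\circ\|_2<1\}$, again by the implicit function theorem in $L^\infty$. It is nonzero for the delay line $y_{t,i}=\tanh(y_{t-1,i+1}/2)$, and so it is nonzero for a dense set of $A^\circ$. For these $A^\circ$, passing to the limit in \eqref{eq:f} shows that $f(A)$ does not depend on the last row of $A$. By continuity, this is true for every $A^\circ$. The same argument applies to each row. Thus $f$ is locally constant on the connected set $\{\|A\|_2<1\}$, and \eqref{eq:f} concludes the proof.
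\end{proof}

\paragraph{Input laws and generic networks.}
We turn to the information carried by the scale dependence. The following assumption is in force from now on.

\begin{assumption}\label{ass:law}
Either \textup{(a)} $\nu$ has finite support, or \textup{(b)} $\nu$ has bounded support and $\mu_4,\mu_6,\dots$ are algebraically independent over $\Q$.
\end{assumption}

\begin{remark}
Case (a) includes Rademacher inputs and all symmetric inputs with finitely many levels. Case (b) is generic. Let $\nu_0$ be a bounded symmetric law with unit variance, infinite support, and orthonormal polynomials $p_n$. Take $\xi_n$ i.i.d.\ uniform on $[-1,1]$, and $\epsilon_n>0$ with $\sum_n\epsilon_n\|p_{2n}\|_{L^\infty(\nu_0)}<1$. Then $(1+\sum_{n\ge2}\epsilon_n\xi_np_{2n})\nu_0$ satisfies (b) almost surely, because $(\mu_4,\dots,\mu_{2n})$ is an invertible affine function of $(\xi_2,\dots,\xi_n)$.
\end{remark}

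\begin{definition}[\bf Generic network]
Let $\K$ be the countable field of real numbers that are algebraic over $\Q(\mu_4,\mu_6,\dots)$. A network is \emph{generic} if its $d$ weights are algebraically independent over $\K$.
\end{definition}

Generic networks are controllable, and weights drawn from a joint density are almost surely generic. If $\nu$ has $m<\infty$ atoms, they belong to $\K$, being the roots of its monic orthogonal polynomial of degree $m$.

\paragraph{Weak inputs.}
With $\ell_t$ as in \eqref{eq:lin}, define
\[
\eta=\sum_{j\ge0}A^j(1-\Pi)\,\ell_{-j}^{\circ3},\qquad \Gamma_1=\E[\ell_0\ell_0^\top],\qquad\Gamma_3=\E[\eta\eta^\top],\qquad R_A(u)=\tr(\Gamma_1^{-1}\Gamma_3).
\]

\begin{lemma}\label{lem:weak}
The function $\Delta_A(u)^2R_A(u)$ is a polynomial in $u$. If $(A,u)$ is controllable, then $D(A,\sigma u)>0$ for small $\sigma>0$, and $M(A,\sigma u)$ extends analytically to $\sigma=0$, with
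\begin{equation}\label{eq:weak}
M(A,\sigma u)=N-\tfrac19\sigma^4R_A(u)+O(\sigma^6).
\end{equation}
Each Taylor coefficient $m_n(A,u)$ of this extension is a polynomial in finitely many moments of $\nu$. Its coefficients are rational functions of $(A,u)$ over $\Q$ whose denominators do not vanish at controllable points of $\Theta_N$.
\end{lemma}

\begin{proof}
Let $\mathcal K=[u,\dots,A^{N-1}u]$. By the Cayley--Hamilton theorem, $\Gamma_1=\mathcal KZ\mathcal K^\top$ with a matrix $Z\succeq I$ that depends only on $A$. Thus $\det\Gamma_1=\Delta_A(u)^2\det Z$. This gives the first claim, since $\Gamma_1$ and $\Gamma_3$ are polynomial in $u$.

The state $x_t(A,\sigma u)=\sum_n\sigma^nx_t^{(n)}$ is odd in $\sigma$, with $x_0^{(1)}=\ell_0$ and $x_0^{(3)}=-\frac13\sum_jA^j\ell_{-j}^{\circ3}$. Since $\Pi\ell_0=\ell_0$,
\[
\Gamma=\sigma^2\Gamma_1+O(\sigma^4),\qquad\Gamma-B=\tfrac19\sigma^6\Gamma_3+O(\sigma^8).
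\]
Analyticity and \eqref{eq:weak} follow from $N-M=\tr(\Gamma^{-1}(\Gamma-B))$.

For the last claim, let $Y_t$ list the tensors $x_t^{(n_1)}\otimes\dots\otimes x_t^{(n_r)}$, $r\ge1$, of weight $n_1+\dots+n_r\le n$. Expanding \eqref{eq:esn} expresses each of them as $A^{\otimes r}$ times its value at $t-1$, plus terms that have lower weight, or equal weight and more factors. Therefore $Y_t=U(\zeta_t)Y_{t-1}+g(\zeta_t)$, where $U$ and $g$ are polynomial in $(A,u,\zeta_t)$ over $\Q$, and $U$ is block triangular with diagonal blocks $A^{\otimes r}$. With $\bar U=\E U$ and $b=\E[\zeta_0U(\zeta_0)]\E Y_0+\E[\zeta_0g(\zeta_0)]$, we obtain
\[
\E Y_0=(I-\bar U)^{-1}\E g,\qquad\E[Y_0\zeta_{-\tau}]=\bar U^\tau b,\qquad\sum_{\tau\ge0}(\bar U^\tau b)^{\otimes2}=(I-\bar U^{\otimes2})^{-1}b^{\otimes2}.
\]
These formulas give the coefficients of $\Gamma$ and $B$ up to order $n$. Their denominators are products of the nonzero numbers $\det(I-A^{\otimes r})$. Inverting $\Gamma/\sigma^2$ introduces only powers of $\det\Gamma_1$, which does not depend on $\nu$.
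\end{proof}

We next compute some coefficients of $R_A$. Suppose that $A=E\diag(\lambda)E^{-1}$ has distinct, possibly complex, eigenvalues. Let $e_k$ be the columns of $E$ and $f_k^\top$ the rows of $E^{-1}$. Put
\[
T_{kp}=f_k^\top e_p^{\circ3},\qquad w_k=\frac{\prod_j(1-\lambda_j\lambda_k)}{\prod_{j\ne k}(\lambda_k-\lambda_j)},\qquad
\gamma(a)=\frac6{(1-a^2)^3}+\frac{9\kappa_4}{(1-a^2)(1-a^4)}+\frac{\kappa_6-\kappa_4^2}{1-a^6}.
\]
The rational function $\gamma$ is even and is defined over $\K$. It is nonzero, since it has a triple pole at $1$.

\begin{lemma}\label{lem:coef}
The function $v\mapsto R_A(Ev)$ is a Laurent polynomial. For $k,l\ne p$, its coefficient of $v_p^6/(v_kv_l)$ is $(2-\delta_{kl})G^p_{kl}$, where
\begin{equation}\label{eq:G}
G^p_{kl}=\gamma(\lambda_p)\,w_kw_l\,T_{kp}T_{lp}\,\frac{1-\lambda_k\lambda_l\lambda_p^6}{(1-\lambda_k\lambda_l)^2(1-\lambda_k\lambda_p^3)(1-\lambda_l\lambda_p^3)} .
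\end{equation}
\end{lemma}

\begin{proof}
For $|a|<1$ let $s_t(a)=\sum_{j\ge0}a^j\zeta_{t-j}$, so that $\ell_t=\sum_pv_ps_t(\lambda_p)e_p$. Then $E^{-1}\Gamma_1E^{-\top}=\diag(v)K\diag(v)$ with $K_{kl}=(1-\lambda_k\lambda_l)^{-1}$. The inverse of this Cauchy matrix has entries $w_kw_l/(1-\lambda_k\lambda_l)$. Hence
\begin{equation}\label{eq:laurent}
R_A(Ev)=\sum_{k,l}\frac{w_kw_l}{1-\lambda_k\lambda_l}\,\frac{\E[(f_k^\top\eta)(f_l^\top\eta)]}{v_kv_l}.
\end{equation}
Each $f_k^\top\eta$ is a cubic form in $v$. Its coefficient of $v_p^3$ is $T_{kp}\sum_j\lambda_k^j\,n_{-j}(\lambda_p)$, where $n_t(a)=(1-\Pi)s_t(a)^3$.

Let $\mathcal F_t$ be generated by the inputs up to time $t$. From $s_t=as_{t-1}+\zeta_t$ we get $\E[s_t^3\mid\mathcal F_{t-1}]=a^3s_{t-1}^3+3as_{t-1}$. Applying $1-\Pi$ gives $\E[n_t\mid\mathcal F_{t-1}]=a^3n_{t-1}$. Moreover,
\[
\E s_0^6=\frac{15}{(1-a^2)^3}+\frac{15\kappa_4}{(1-a^2)(1-a^4)}+\frac{\kappa_6}{1-a^6},\qquad\E[s_0^3\zeta_{-j}]=\frac{3a^j}{1-a^2}+\kappa_4a^{3j}.
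\]
Thus $\E n_0^2=\E s_0^6-\sum_j\E[s_0^3\zeta_{-j}]^2=\gamma(a)$, and $\E[n_{-i}n_{-j}]=\gamma(a)a^{3|i-j|}$. For $k,l\neq p$, only the terms $(k,l)$ and $(l,k)$ of \eqref{eq:laurent} can contain $v_p^6/(v_kv_l)$. Formula \eqref{eq:G} now follows from
\[
\sum_{i,j\ge0}a^ib^jc^{|i-j|}=\frac{1-abc^2}{(1-ab)(1-ac)(1-bc)},
\]
taken at $(a,b,c)=(\lambda_k,\lambda_l,\lambda_p^3)$.
\end{proof}

\paragraph{Strong inputs.}
Through \eqref{eq:weak}, a capacity curve gives the value of $R_A$ on one ray only. Saturation gives access to all the other masks.

\begin{lemma}\label{lem:strong}
Let $\nu$ have finite support, let $(A,C),(A',C')\in\Theta_N$, and let the entries of $C$ be linearly independent over $\K$. Put
\[
F(u,u')=P(A,u)D(A',u')-P(A',u')D(A,u),
\]
and assume that $F(\sigma C,\sigma C')=0$ for all $\sigma>0$. Then there are matrices $L\in\K^{N\times N}$, with $LC$ arbitrarily close to $C'$, such that $F(u,Lu)=0$ for all $u\in\R^N$.
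\end{lemma}

\begin{proof}
Write $c=(C,C')\in\R^{2N}$. Complete the entries of $C$, by numbers $\beta_1,\dots,\beta_r$, to a basis of the $\K$-span of the entries of $c$. Then $C'=L_0C+L_1\beta$ with matrices $L_0,L_1$ over $\K$. The subspace
\[
\mathcal S=\{(u,L_0u+L_1y):u\in\R^N,\ y\in\R^r\}
\]
contains $c$. By linear independence, every vector of $\K^{2N}$ that is orthogonal to $c$ is orthogonal to $\mathcal S$. In particular, a coordinate that vanishes at $c$ vanishes on $\mathcal S$.

Consider pairs of masks $v\in\R^{2N}$ with the same sign pattern as $c$, zeros included. For each $i$ with $c_i\ne0$ and each atom $b>0$ of $\nu$, put $q_{ib}=e^{-2b|v_i|}$. When $|\zeta_0|=b$, we have
\[
\tanh(h+v_i\zeta_0)=s\,\frac{1-q_{ib}e^{-2sh}}{1+q_{ib}e^{-2sh}},\qquad s=\sign(c_i\zeta_0).
\]
When $c_i\zeta_0=0$, the left-hand side is $\tanh h$. Regard the $q_{ib}$ as independent variables. The fixed point equations of both networks are analytic in $q$ near $0$, and at $q=0$ they are still contractions of $L^\infty$. By the implicit function theorem and uniqueness of the fixed point, both states are convergent power series in $q$, and so is $F$. Therefore
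\[
F(v)=\sum_na_ne^{-\langle\omega_n,v\rangle},\qquad\omega_n\in\K^{2N},
\]
with absolute convergence when all the nonzero $|v_i|$ are large. Only finitely many of the numbers $\langle\omega_n,c\rangle$ lie below any given bound.

Group the terms by the value of $\langle\omega_n,c\rangle$. The coefficients in each group sum to zero, since otherwise the slowest decaying group with a nonzero sum would dominate $F(\sigma c)$ as $\sigma\to\infty$. Two exponents in the same group differ by a vector of $\K^{2N}$ orthogonal to $c$, so they define the same linear form on $\mathcal S$. Hence $F$ vanishes on a neighborhood of $\sigma c$ in $\mathcal S$ when $\sigma$ is large. By analyticity, it vanishes on all of $\mathcal S$. It remains to choose a rational matrix $L_2$ with $L_2C$ close to $\beta$ and to set $L=L_0+L_1L_2$.
\end{proof}

\paragraph{Rigidity of the lost memory.}
We now show that $R_A$ determines $A$, even after an unknown change of mask of the kind produced by Lemma~\ref{lem:strong}.

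\begin{lemma}\label{lem:rigid}
Let $N\ge4$, let $(A,C)\in\Theta_N$ be generic, and let $L\in\K^{N\times N}$. Suppose that $(A',LC)\in\Theta_N$ is controllable and that $R_A(u)=R_{A'}(Lu)$ as rational functions of $u$. Then $L$ is a signed permutation matrix and $A'=\pm LAL^{-1}$.
\end{lemma}

\begin{proof}
By genericity, $A$ has distinct eigenvalues and $(A,C)$ is controllable. We may thus normalize the eigenvectors so that $C=\sum_ke_k$. The $d$ weights are then rational functions of the $d$ entries of $(\lambda,E)$, so these entries are also algebraically independent over $\K$. For $k\ne p$, the rational function $T_{kp}$ of $E$ is nonzero, since it equals $1$ on invertible matrices with $e_k=e_p^{\circ3}$. It follows that all the numbers \eqref{eq:G} are nonzero.

\smallskip\noindent\textbf{Step 1: the poles give the eigenvectors.}
Since $G^p_{kk}\ne0$, the function $R_A(Ev)$ has a pole along each hyperplane $v_k=0$. By Lemma~\ref{lem:weak}, every $v_k$ must divide $\Delta_{A'}(LEv)$, which is a nonzero form of degree $N$. This form is therefore a multiple of $v_1\cdots v_N$. It is not invariant under any line of translations, so $L$ is invertible.

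By the Hautus test, $\Delta_{A'}(u')=0$ if and only if a left eigenvector of $A'$ annihilates $u'\in\mathbb C^N$. As $\Delta_{A'}\not\equiv0$, each eigenvalue has a single left eigenline, and the zero set of $\Delta_{A'}$ consists of one hyperplane for each distinct eigenvalue. Comparing hyperplanes, we find
\[
A'=(LE)\diag(\lambda')(LE)^{-1}
\]
with distinct $\lambda'_1,\dots,\lambda'_N$. Lemma~\ref{lem:coef} applies to this diagonalization and yields
\begin{equation}\label{eq:GG}
G^p_{kl}=G'^{\,p}_{kl}\qquad(k,l\ne p),
\end{equation}
where primed quantities are formed from $\lambda'$ and $T'_{kp}=f_k^\top L^{-1}(Le_p)^{\circ3}$.

\smallskip\noindent\textbf{Step 2: $\lambda'_k$ is algebraic over $\K(\lambda_k)$.}
For distinct $k,l,p$, the ratio $(G^p_{kl})^2/(G^p_{kk}G^p_{ll})$ involves only eigenvalues. By \eqref{eq:GG},
\begin{equation}\label{eq:rho}
\rho(\lambda_k,\lambda_l,\lambda_p)=\rho(\lambda'_k,\lambda'_l,\lambda'_p),\qquad
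\rho(a,b,c):=\frac{(1-a^2)^2(1-b^2)^2(1-abc^6)^2}{(1-ab)^4(1-a^2c^6)(1-b^2c^6)} .
\end{equation}
The functions $\rho(a,b,c)$, $\rho(b,c,a)$, $\rho(c,a,b)$ are algebraically independent. To see this, let $\epsilon=e^{2\pi\mathrm i/5}$ and consider the point $(a,b,c)=(\mathrm i,\mathrm i\epsilon,\mathrm i\epsilon^{-1})$. There $abc^6=bca^6=cab^6=1$, and no other factor of the three functions vanishes. These three monomial equations have a nonsingular matrix of exponents, so they have finitely many solutions. The rational map defined by the three functions thus has an isolated zero. By the theorem on the dimension of fibers, it is dominant.

Fix a triple of indices $I$. The three corresponding values \eqref{eq:rho} generate a field of transcendence degree $3$ over $\K$, contained in both $\K(\lambda_I)$ and $\K(\lambda'_I)$. Hence the $\lambda'_k$, $k\in I$, are transcendental over $\K$ and algebraic over $\K(\lambda_I)$. The minimal polynomial of $\lambda'_k$ over $\K(\lambda_I)$ stays irreducible over the purely transcendental extension $\K(\lambda)$. So the minimal polynomial of $\lambda_k'$ over $\K(\lambda)$ has its coefficients in $\K(\lambda_I)$ for every triple $I\ni k$. Since $N\ge4$, these fields intersect in $\K(\lambda_k)$.

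\smallskip\noindent\textbf{Step 3: $L$ is a multiple of a signed permutation.}
The number $\alpha=T'_{21}/T_{21}$ lies in $\K(E)$. By $G^1_{22}=G'^{\,1}_{22}$, it is nonzero and its square lies in $\K(\lambda,\lambda')$. By Step 2, it is algebraic over $\K(\lambda)$. The entries of $E$ are algebraically independent over $\K(\lambda)$, so $\alpha\in\K$, and $T'_{21}=\alpha T_{21}$ holds identically in $E$. This says that $L^{-1}(Le)^{\circ3}-\alpha e^{\circ3}$ is annihilated by every linear form that annihilates $e$. This vector is therefore parallel to $e$ for all $e\in\mathbb C^N$, and it equals $g(e)e$ for a quadratic form $g$. Writing $e=(y_1,\dots,y_N)^\top$, we find that each row $(l_1,\dots,l_N)$ of $L$ satisfies
\[
\Big(\sum_il_iy_i\Big)^3-\alpha\sum_il_iy_i^3=g(y)\sum_il_iy_i .
\]
In particular, $\sum_il_iy_i^3$ vanishes on the hyperplane $\sum_il_iy_i=0$.

A row cannot have three nonzero entries $l_i,l_j,l_k$, since then $s^3/l_i^2+t^3/l_j^2-(s+t)^3/l_k^2$ would vanish for all $s,t$. If it has exactly two, then $l_j=\pm l_i$ and
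\[
g=(l_i^2-\alpha)(y_i^2+y_j^2)\pm(2l_i^2+\alpha)y_iy_j ,
\]
which depends on exactly the two variables $y_i,y_j$. If it has exactly one, then $g=(l_i^2-\alpha)y_i^2$. The form $g$ is common to all rows. A row with two nonzero entries would thus force all rows to have the same support, contradicting invertibility. So each row has one nonzero entry, and these lie in different columns. It follows that $g=0$ and $L=\sqrt\alpha\,S$, with $\alpha>0$ and $S$ a signed permutation. In particular, $T'_{kp}=\alpha T_{kp}$ for all $k,p$.

\smallskip\noindent\textbf{Step 4: $\lambda'=\pm\lambda$ and $\alpha=1$.}
Let $\chi(y)=(1+y)/(1-y)$. The equations $G^p_{kk}=G'^{\,p}_{kk}$ now read
\begin{equation}\label{eq:J}
J_{kp}:=\frac{\gamma(\lambda_p)\,\chi(\lambda_k\lambda_p^3)}{\gamma(\lambda'_p)\,\chi(\lambda'_k\lambda_p'^{\,3})}
=\alpha^2\left(\frac{w'_k\,(1-\lambda_k^2)}{w_k\,(1-\lambda_k'^{\,2})}\right)^2\qquad(k\ne p).
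\end{equation}
Thus $J_{kp}=J_{kl}$ for distinct $k,l,p$. By Step 2, $(\lambda_k,\lambda'_k)$ is a generic point of an irreducible complex plane curve $X_k$, defined over the algebraic closure $\overline\K$, on which neither coordinate is constant. The point formed by the three pairs with indices $k,l,p$ has transcendence degree $3$. It is therefore a generic point of the irreducible variety $X_k\times X_l\times X_p$, and $J_{kp}=J_{kl}$ holds identically there. Hence $J_{kp}$, as a rational function on $X_k\times X_p$, depends only on the first factor.

Denote the points of $X_k$ and $X_p$ by $(a,a')$ and $(b,b')$. We have shown that
\[
(1+ab^3)(1-a'b'^3)=\phi(a,a')\,\psi(b,b')\,(1-ab^3)(1+a'b'^3)
\]
for nonzero rational functions $\phi$ on $X_k$ and $\psi=\gamma(b')/\gamma(b)$ on $X_p$. Remove finitely many points from each curve, so that $\phi$ and $\psi$ are regular and nonzero. On what remains, for either choice of sign,
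\begin{equation}\label{eq:iff}
ab^3=\pm1\quad\Longleftrightarrow\quad a'b'^3=\pm1 .
\end{equation}
For all but finitely many $a$, there is a remaining point $(b,b')$ with $b^3=1/a$. By \eqref{eq:iff}, every remaining point of $X_k$ with first coordinate $\pm a$ has second coordinate $\pm1/b'^3$. So $a'$ is a single-valued, hence rational, odd function of $a$. By symmetry, $a$ is a rational function of $a'$. The curve $X_k$ is thus the graph of an odd M\"obius map, that is, $a'=r_ka^{s_k}$ with $s_k=\pm1$.

Putting $a=b^{-3}$ in \eqref{eq:iff} gives $s_k=s_p$ and $r_kr_p^3=1$ for all $k\ne p$. Hence all the $r_k$ equal one number $r$, and $r^4=1$. Since $|\lambda_k|<1$ and $|\lambda'_k|<1$, the exponent is $+1$, and $\lambda'=r\lambda$. By genericity, \eqref{eq:rho} becomes the identity $\rho(a,b,c)=\rho(ra,rb,rc)$. At $b=c=0$ it gives $r^2=1$. Finally, \eqref{eq:J} reduces to $1=\alpha^2$, so $\alpha=1$ and $L=S$.
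\end{proof}

\paragraph{The capacity curve is a complete invariant.}
The preceding lemmas combine into the main result.

\begin{theorem}\label{thm:main}
Let $N\ge4$ and let Assumption~\ref{ass:law} hold. There is a nonzero polynomial $Q$ on $\R^d$ with the following property. Let $\theta\in\Theta_N$ be generic or satisfy $Q(\theta)\ne0$. Then $\theta$ is controllable and, for every controllable network $\theta'$ with any number of neurons, the following are equivalent:
\begin{description}
\item[(i)] $\MC_\theta(\sigma)=\MC_{\theta'}(\sigma)$ for all $\sigma$ in some nonempty open interval;
\item[(ii)] $\theta'$ has $N$ neurons and is equivalent to $\theta$.
\end{description}
\end{theorem}

\begin{proof}
We have seen that (ii) implies (i). Suppose that (i) holds for two controllable networks $\theta=(A,C)$ and $\theta'=(A',C')$. Define $F$ as in Lemma~\ref{lem:strong}. The function
\begin{equation}\label{eq:F}
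F(\sigma C,\sigma C')=D(A,\sigma C)\,D(A',\sigma C')\,\big(\MC_\theta(\sigma)-\MC_{\theta'}(\sigma)\big)
\end{equation}
is analytic in $\sigma$, so it vanishes identically. By Lemma~\ref{lem:weak}, the two curves agree for small $\sigma$. Hence the networks have the same size, and
\begin{equation}\label{eq:mn}
m_n(\theta)=m_n(\theta')\qquad\text{for all }n .
\end{equation}
Conversely, \eqref{eq:mn} implies (i).

\smallskip\noindent\emph{Generic $\theta$, case (a).}
Take $L$ from Lemma~\ref{lem:strong}, with $LC$ so close to $C'$ that $(A',LC)$ is controllable. For $u$ near $C$ and small $\sigma$, we have $M(A,\sigma u)=M(A',\sigma Lu)$. By \eqref{eq:weak}, $R_A(u)=R_{A'}(Lu)$. Lemma~\ref{lem:rigid} shows that $L$ is a signed permutation and that $A'=\pm LAL^{-1}$. There are finitely many signed permutations, and $LC$ can be taken arbitrarily close to $C'$. Hence $LC=C'$ for one of these matrices $L$.

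\smallskip\noindent\emph{Generic $\theta$, case (b).}
Let $\mathbb F_r=\Q(\mu_4,\dots,\mu_{2r})$. The transcendence degree of $\mathbb F_r(\theta,\theta')$ over $\mathbb F_r$ is nonincreasing in $r$, so it is constant from some $r\ge2$ onward. By additivity of transcendence degrees, the moments $\mu_{2n}$ with $n>r$ are then algebraically independent over $\mathbb F_r(\theta,\theta')$. By Lemma~\ref{lem:weak}, the equations \eqref{eq:mn} are polynomial in these moments over that field. They therefore remain true when these moments are replaced by arbitrary numbers.

Let $\tilde\nu$ be the Gauss quadrature of $\nu$ with $r+1$ nodes. It is a symmetric probability law with finite support, it has the same moments as $\nu$ up to order $2r+1$, and its nodes and weights lie in $\K$. Thus \eqref{eq:mn} holds for $\tilde\nu$, and $\theta$ is generic for $\tilde\nu$. Case (a) gives (ii).

\smallskip\noindent\emph{The polynomial $Q$.}
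After clearing denominators, Hilbert's basis theorem reduces \eqref{eq:mn} to finitely many polynomial equations in $(\theta,\theta')$. By the Tarski--Seidenberg theorem, the controllable $\theta\in\Theta_N$ that satisfy \eqref{eq:mn} with some inequivalent controllable $\theta'\in\Theta_N$ form a semialgebraic set. This set contains no generic network, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial $Q_0$. Take $Q(A,C)=Q_0(A,C)\Delta_A(C)$.
\end{proof}

\begin{remark}
Some condition on $\theta'$ is necessary, because adding a disconnected neuron with no input leaves the curve unchanged. Controllability is the condition under which the linearized network has maximal memory.
\end{remark}

\section{Finitely many scales}

The whole curve is not needed. The counting principle behind part (i) below is due to Sontag \cite{Sontag}. We include a short proof because MC need not be analytic where $\Gamma$ is singular.

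\begin{theorem}\label{thm:finite}
Let $N\ge4$, let Assumption~\ref{ass:law} hold, and recall that $d=N^2+N$.
\begin{description}
\item[(i)] Let $\theta\in\Theta_N$ satisfy $Q(\theta)\ne0$. For almost every choice of $d+1$ scales, each controllable network with at most $N$ neurons that has the same MC as $\theta$ at these scales is equivalent to $\theta$. Almost every choice of $2d+1$ scales has this property for all such $\theta$ simultaneously.
\item[(ii)] For almost every $(\sigma_1,\dots,\sigma_d)$, the map $\theta\mapsto(\MC_\theta(\sigma_1),\dots,\MC_\theta(\sigma_d))$ is a local analytic diffeomorphism at almost every $\theta\in\Theta_N$.
\item[(iii)] For any choice of fewer than $d$ scales, almost every $\theta\in\Theta_N$ shares its MC at these scales with a continuum of inequivalent networks.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(i)} Let $H(y,\sigma)$ be analytic for $y$ in an open subset of $\R^m$ and $\sigma>0$. If $H(y,\cdot)\not\equiv0$, each of its zeros is a simple zero of some derivative $\partial_\sigma^kH(y,\cdot)$. By the implicit function theorem, all such pairs $(y,\sigma)$ lie on countably many smooth graphs $\sigma=s_j(y)$. Consider the tuples $(\sigma_1,\dots,\sigma_{m+1})$ that consist of zeros of one nonzero function $H(y,\cdot)$. They lie in countably many smooth images of open subsets of $\R^m$, so they form a null set.

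Apply this to the function \eqref{eq:F}, with $y=\theta'$ for the first claim and $y=(\theta,\theta')$ for the second, and for each size of $\theta'$ up to $N$. Outside a null set of scales, equality of the capacities forces \eqref{eq:F} to vanish identically. The two curves then agree for small $\sigma$, and Theorem~\ref{thm:main} applies.

\smallskip\noindent\textbf{(ii)} Fix $2d+1$ scales as in (i). By Lemma~\ref{lem:weak}, none of the analytic functions $\theta\mapsto D(A,\sigma_jC)$ vanishes identically. On the dense open set where they and $Q$ are nonzero, the map $\theta\mapsto(\MC_\theta(\sigma_j))_j$ is analytic and has finite fibers. By the constant rank theorem, it has rank $d$ somewhere. Thus the Jacobian determinant in (ii) is nonzero for some $(\theta,\sigma_1,\dots,\sigma_d)$. Its product with $\prod_jD(A,\sigma_jC)^2$ is analytic on the connected set $\Theta_N\times(0,\infty)^d$, and so it vanishes only on a null set. Fubini's theorem gives the claim.

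\smallskip\noindent\textbf{(iii)} After clearing the same denominators, the minors of the Jacobian are analytic on $\Theta_N$. The rank is therefore constant, and smaller than $d$, on an open set of full measure. There the level sets have positive dimension, whereas equivalence classes are finite.
\end{proof}

\paragraph{Discussion.}
Part (ii) strengthens the warning of \cite{BGO25}. The image of a local diffeomorphism contains a cube. Hence, for almost any $d$ scales, one can prescribe a different ranking of $m$ networks at each scale and find $m$ arbitrarily close networks whose capacities realize all these rankings. The same independence is what allows the capacities to identify the network: each new generic scale removes one degree of freedom, until none is left.

\section{Conclusion}

For tanh networks, the scale dependence of memory capacity cannot be removed by choosing a better continuous index of readout performance, since every scale-free one is constant. It also need not be removed. The capacity curve of a generic network determines its weights up to equivalence. It therefore determines the performance of its linear readouts on every task and under every input process, up to the modulation $z_t\mapsto(-1)^tz_t$. For a linear network, the same curve gives only a rank.

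\paragraph{Limitations and extensions.}
The identification results concern exact capacities. They provide neither an efficient reconstruction algorithm nor a bound on its conditioning, and the numerical difficulties described in \cite{BGO24} remain. Theorem~\ref{thm:main} covers all symmetric finite quantizations of the Gaussian and uniform laws, but we have not proved it for these two laws themselves. We have also left open the sizes $N\le3$, nonzero input shifts, other analytic activations, and orthogonal or sparse ensembles, which may lie in the exceptional hypersurface.

\end{document}
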